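# Exact recovery and critical dwell times in sum-of-norms identification of switched-linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-norms minimization is a standard convex method for segmenting switched regression models. A deadbeat observer makes it applicable to state-space switched-linear systems (SLSs). We determine when the method is exact. The deciding quantity is the *excitation angle* of a segment: the length of the shortest spherical path that visits, in order, the hyperplanes orthogonal to its regressors. A segment is recovered regardless of the surrounding data if and only if this angle is at least $\pi$. A related criterion characterizes recovery of the whole parameter sequence, and any excess over $\pi$ gives robustness to noise. For state-space SLSs we obtain an explicit sufficient dwell time and show that rank conditions cannot replace it. For independent standard Gaussian regressors of large dimension $m$, we find the phase transition in closed form. The critical dwell time is a function of the angle between successive parameter jumps and ranges from $m$ to about $1.728\,m$. Against adversarial surrounding data it is $(1+\pi)m$.

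**AMS:** 93B30, 93C30, 90C25, 60B20.

## 1 Introduction

A switched-linear system moves among finitely many linear submodels, called discrete states. When the switches are not observed, the submodels and the segmentation of the record must be estimated together. A widely used approach gives every sample its own parameter vector and minimizes the sum of the Euclidean norms of the parameter increments. This program is convex, and it needs neither the number of switches nor the number of submodels.

Bencherki, Türkay and Akçay [5] brought this approach to state-space models with unmeasured state. Their deadbeat observer turns the SLS into a switched auto-regressive model with exogenous input (SARX), and the discrete states are read from long segments of the convex solution. The scheme therefore depends on that solution being correct on long segments. This paper determines when it is.

### 1.1 Related work

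Sum-of-norms segmentation was proposed by Ohlsson, Ljung and Boyd [12]. Ozay, Sznaier, Lagoa and Camps [13] showed that the number of switches can be minimized exactly under amplitude-bounded noise, and they used convex relaxations for other noise models. Piga and Tóth [14] pointed out the difficulty of assessing such relaxations without a restricted isometry property. Bako [4] gave recovery conditions for a different program, which extracts one submodel at a time. Theorem 6.1 of [5] asserts recovery under rank, coprimeness and dwell-time hypotheses. Proposition 4.1 below shows that a quantitative hypothesis must be added.

The statistical results in [7, 15, 16] concern consistency as the segments grow. A message passing algorithm for a bounded number of switches in high dimension is analyzed in [3]. The phase transition theory in [2] assumes a dense Gaussian measurement matrix, whereas here each measurement sees only one parameter vector. We know of no earlier sharp dwell-time threshold for sum-of-norms segmentation.

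Several of our tools are borrowed. Unfolding of paths is classical for billiards in a cone [17, 6], and shortest paths through a list of subspaces are studied in [9]. We use Gordon's comparison theorem [10, 18] on several independent blocks; see also [1]. Appendix E uses asymptotic freeness [8] and the trace-free linear steps of orthogonal message passing [11].

### 1.2 Motivation for a local theory

After each switch, the SARX parameters pass through transitional values, which may last for only one sample each. These values are not identifiable. As observed in [5], a recovery guarantee for the entire record is then out of reach. What is needed is a guarantee for one segment that assumes nothing about the rest of the record.

### 1.3 Contributions

We give necessary and sufficient conditions for recovery of one segment (Theorem 3.1) and for optimality of the true parameter sequence (Theorem 3.2). We also give a local noise bound (Theorem 3.3). These results hold for arbitrary regressors. They yield a recovery theorem for state-space SLSs that places no condition on the other segments (Theorem 4.1).

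We then compute the exact phase transition (Theorems 5.1 and 5.2). Its constants are proved for independent standard Gaussian regressors. We do not claim them for lagged regressors.

### 1.4 Organization of the paper

Section 2 states the problem. Section 3 reduces it to spherical geometry. Section 4 treats state-space systems, and Section 5 derives the critical dwell times. Section 6 gives an example and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Problem statement for the convex relaxation

Consider the single-input/single-output system

$$x(k+1)=A_{\varphi(k)}x(k)+b_{\varphi(k)}u(k),\qquad y(k)=c_{\varphi(k)}^Tx(k)+d_{\varphi(k)}u(k).\tag{1}$$

The switching sequence $\varphi$ is constant on the segments $[k_i,k_{i+1})$, where $1=k_0<\dots<k_{I+1}=N+1$. The dwell times are $\delta_i=k_{i+1}-k_i$.

**Assumption 2.1.** Every discrete state is minimal and has order $n\ge1$.

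Let $D$ be the unit delay. Write the transfer function of discrete state $l$ as $P_l(D)/Q_l(D)$, with $Q_l(D)=\det(I_n-DA_l)$. By minimality, $P_l$ and $Q_l$ are coprime and the larger of their degrees is $n$. The deadbeat observer, or equivalently the Cayley–Hamilton theorem, gives

$$Q_l(D)y(k)=P_l(D)u(k),\qquad k_i+n\le k<k_{i+1},\quad l=\varphi(k_i).\tag{2}$$

Fix an order $p\ge n$; the choice in [5] is $p=2n-1$. Suppose the data start at time $1-p$, and put

$$z(k)=(u(k),\dots,u(k-p),y(k-1),\dots,y(k-p))^T\in\mathbb R^m,\qquad m=2p+1.$$

We identify $\theta\in\mathbb R^m$ with the pair of polynomials $(f,g)$ for which $z^T\theta=f(D)u+g(D)y$. Thus $g(0)=0$, and the transfer function of $\theta$ is $f/(1-g)$.

With $V_{s,t}(\theta)=\sum_{k=s+1}^t\|\theta(k)-\theta(k-1)\|$, the noiseless program is

$$\min_\theta V_{1,N}(\theta)\quad\text{subject to}\quad y(k)=z^T(k)\theta(k),\quad 1\le k\le N.\tag{3}$$

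We assume $z(k)\ne0$ throughout, so that (3) has a solution $\hat\theta$. We set $\hat\theta(0)=\hat\theta(1)$ and $\hat\theta(N+1)=\hat\theta(N)$. The program in [5] also bounds the size of the parameters. Once those bounds admit one solution of (3), every solution of the bounded program solves (3).

In Sections 3 and 5, the $z(k)$ may be any nonzero vectors in $\mathbb R^m$ with $m\ge2$. Let $\mathcal R(s,t)=[z(s)\ \cdots\ z(t)]$.

**Definition 2.1.** An interval $[s,t]$ is *clean*, with parameter $\theta^\circ$, if $y(k)=z^T(k)\theta^\circ$ on it. Its *core* is the set of $k\in[s,t]$ for which $\mathcal R(s,k)$ and $\mathcal R(k,t)$ both have rank $m$.

**Problem 2.1.** Determine when the solutions of (3) equal $\theta^\circ$ on a clean interval, and how long the interval must be.

## 3 Transformation to a shortest-path problem on the sphere

On a clean interval, the error $e(k)=\hat\theta(k)-\theta^\circ$ lies in the hyperplane $H_k=z(k)^\perp$. It is therefore a shortest polygon through a list of hyperplanes, all of which contain the origin. Recovery means that the polygon passes through the origin.

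**Definition 3.1.** A *tour* of $[s,t]$ is a sequence of unit vectors $q(k)\in H_k$, $s\le k\le t$. Its length is $\sum_{k=s+1}^t\angle(q(k-1),q(k))$. The *excitation angle* $\Omega(s,t)$ is the least length of a tour.

For unit vectors $v,w$, called *anchors*, $\Omega(s,t\,|\,v,w)$ is the least length of the spherical polygon $v,q(s),\dots,q(t),w$. Either anchor may be omitted.

Clearly $\Omega(s,t)=0$ if and only if $\operatorname{rank}\mathcal R(s,t)<m$. Also

$$\Omega(s,t)\ge\Omega(s,k)+\Omega(k,t),\qquad s\le k\le t.\tag{4}$$

**Lemma 3.1.** Let $q_0,\dots,q_J$ be unit vectors. Put $\omega=\sum_j\angle(q_{j-1},q_j)$ and $\bar\omega=\min\{\omega,\pi\}$. For $r_j\ge0$, let $\Lambda=\sum_j\|r_jq_j-r_{j-1}q_{j-1}\|$.

(a) We have
$$\Lambda\ge(r_0^2+r_J^2-2r_0r_J\cos\bar\omega)^{1/2}\ge r_0-r_J\cos\bar\omega.\tag{5}$$

(b) If $\omega<\pi$ and $r_0,r_J>0$, the other radii can be chosen so that the first inequality is an equality.

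(c) If $\omega\ge\pi$, all $r_j>0$ and $\Lambda\le r_0+r_J$, then all the $q_j$ lie on one line.

*Proof.* See Appendix A.

### 3.1 Recovery of one segment

**Lemma 3.2.** Suppose that $\Omega(s,t)\ge\pi$, that $e(k)\in H_k$ on $[s,t]$, and that

$$V_{s-1,t+1}(e)\le\|e(s-1)\|+\|e(t+1)\|.\tag{6}$$

Then the core of $[s,t]$ is nonempty and $e$ vanishes on it.

*Proof.* See Appendix A.

On a clean interval, replacing $\hat\theta$ by $\theta^\circ$ preserves feasibility. Hence the error of every solution satisfies (6), and Lemma 3.2 applies whenever $\Omega(s,t)\ge\pi$.

For the converse, let $q$ be a shortest tour, of length $\omega<\pi$. Keep the regressors fixed. Generate the outputs before $s$ by $\theta_-=\theta^\circ+q(s)$, and those after $t$ by $\theta_+=\theta^\circ+q(t)$. If both outer intervals have excitation angle at least $\pi$, every solution visits $\theta_-$ before $s$ and $\theta_+$ after $t$.

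By Lemma 3.1(b), these visits can be joined by a feasible path of length $2\sin(\omega/2)$. A path joining them through $\theta^\circ+e(k)$ has length at least $2-2\|e(k)\|$. We have proved the following.

**Theorem 3.1.** Let $[s,t]$ be clean with parameter $\theta^\circ$.

(a) If $\Omega(s,t)\ge\pi$, then for arbitrary data outside $[s,t]$, every solution of (3) equals $\theta^\circ$ on the nonempty core of $[s,t]$.

(b) If $\Omega(s,t)<\pi$, while $\Omega(1,s-1)\ge\pi$ and $\Omega(t+1,N)\ge\pi$, there are neighbouring parameters $\theta_\pm$ at unit distance from $\theta^\circ$ for which every solution satisfies
$$\|\hat\theta(k)-\theta^\circ\|\ge1-\sin(\Omega(s,t)/2)>0,\qquad s\le k\le t.$$

### 3.2 Recovery of the switching sequence

Suppose now that $I\ge1$ and that every segment $[k_i,k_{i+1})$ is clean, with parameter $\theta_i\ne\theta_{i-1}$. Let $\theta^*$ be the true sequence. Let $v_i$ and $w_i$ be the unit vectors along $\theta_{i-1}-\theta_i$ and $\theta_{i+1}-\theta_i$, and put

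$$\Omega_i=\Omega(k_i,k_{i+1}-1\,|\,v_i,w_i).$$

The anchors $v_0$ and $w_I$, and all terms containing them, are omitted. For segment $i$, write $s=k_i$, $t=k_{i+1}-1$ and

$$F_i(e)=V_{s,t}(e)-v_i^Te(s)-w_i^Te(t).$$

The directional derivative of $V_{1,N}$ at $\theta^*$ along $e$ is $\sum_iF_i(e)$. The terms involve disjoint sets of variables. By convexity, $\theta^*$ solves (3) if and only if each $F_i$ is nonnegative on all sequences with $e(k)\in H_k$.

Consider an interior segment. If $\Omega_i\ge\pi$, then (5) gives

$$\|rv_i-e(s)\|+V_{s,t}(e)+\|rw_i-e(t)\|\ge2r.$$

Here a zero $e(k)$ is assigned any unit direction in $H_k$. Letting $r\to\infty$ gives $F_i(e)\ge0$. If $\Omega_i<\pi$, Lemma 3.1(b) provides an $e$ for which the left side, with $r=1$, is less than $2$. The left side is at least $2+F_i(e)$, so $F_i(e)<0$.

Consider the first segment. If $\Omega_0\ge\pi/2$, then (5) gives $\|rw_0-e(t)\|+V_{s,t}(e)\ge r$, and so $F_0\ge0$. If $\Omega_0<\pi/2$, apply Lemma 3.1(b) with end radii $1$ and $\cos\Omega_0$. This gives $1+F_0(e)\le\sin\Omega_0<1$. The last segment is symmetric.

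Finally, suppose that all these angle inequalities are strict, and let $\theta^*+e$ be a solution. Then $F_i(e)=0$ for all $i$. Since $\Omega_i$ is continuous in the anchors, $F_i$ stays nonnegative when an anchor moves slightly. Hence $v_i$ locally maximizes $v^Te(s)$ on the sphere, and $e(s)$ is a multiple of $v_i$. If $v_i\notin H_s$, this forces $e(s)=0$. The same argument applies to $e(t)$. Then $V_{s,t}(e)=F_i(e)=0$, so $e$ vanishes on the segment.

**Theorem 3.2.** The true sequence solves (3) if and only if

$$\Omega_i\ge\pi\quad(0<i<I),\qquad\Omega_0\ge\pi/2,\qquad\Omega_I\ge\pi/2.$$

It is the only solution if these inequalities are strict and $z^T(k)(\theta_i-\theta_{i-1})\ne0$ for $k\in\{k_i-1,k_i\}$ and $1\le i\le I$.

### 3.3 Robustness to noise

Call $\hat\theta$ a *sum-of-norms estimate* if it minimizes $V_{1,N}$ among the sequences with the same fitted values $z^T(k)\hat\theta(k)$. This includes the penalized estimator of [12], and any minimizer of $V_{1,N}$ under constraints on the residuals.

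Fix $\theta^\circ$ and $[s,t]$, and put $e=\hat\theta-\theta^\circ$. On $[s,t]$, write $e(j)=e_1(j)+e_2(j)$, where $e_1(j)$ is parallel to $z(j)$ and $e_2(j)\in H_j$. Set

$$\varrho=\sum_{j=s}^t\|e_1(j)\|=\sum_{j=s}^t\frac{|z^T(j)(\hat\theta(j)-\theta^\circ)|}{\|z(j)\|}.$$

Replacing $e$ by $e_1$ on $[s,t]$ preserves the fitted values. Therefore (6) holds with $2\varrho$ added on the right. The triangle inequality then gives

$$V_{s,t}(e_2)\le\|e_2(s)\|+\|e_2(t)\|+4\varrho.$$

Write $e_2(j)=r_jq(j)$, where $q$ is a tour. For $k\in[s,t]$, suppose that

$$\omega_k=\min\{\Omega(s,t)-\pi,\ \Omega(s,k),\ \Omega(k,t),\ \pi\}>0.$$

Let $\omega'$ and $\omega''$ be the lengths of $q$ on $[s,k]$ and $[k,t]$, each truncated at $\pi$. Both lie in $[\omega_k,\pi]$, and their sum is at least $\pi+\omega_k$. Applying (5) from each end towards $k$ gives

$$4\varrho\ge-r_k(\cos\omega'+\cos\omega'')=-2r_k\cos\tfrac{\omega'+\omega''}2\cos\tfrac{\omega'-\omega''}2\ge2r_k\sin^2\tfrac{\omega_k}2.$$

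Since $\|e(k)\|\le r_k+\varrho$, we obtain the following bound.

**Theorem 3.3.** If $\omega_k>0$, every sum-of-norms estimate satisfies

$$\|\hat\theta(k)-\theta^\circ\|\le\frac{3\varrho}{\sin^2(\omega_k/2)}.$$

Suppose, for example, that the noise $y-z^T\theta^\circ$ and the residual both have Euclidean norm at most $\varepsilon$ on $[s,t]$. Then $\varrho\le2\varepsilon(\sum_j\|z(j)\|^{-2})^{1/2}$. The bound does not involve the record length, the jump sizes, or any data outside $[s,t]$.

## 4 Estimation of the discrete states

### 4.1 From persistence of excitation to the excitation angle

**Lemma 4.1.** If $q$ is a tour of $[s,t]$ of length $\omega$, then $\|\mathcal R^T(s,t)q(s)\|\le\omega\|\mathcal R(s,t)\|$. In particular, when $\mathcal R(s,t)$ has rank $m$, $\Omega(s,t)$ is at least the reciprocal of its condition number.

*Proof.* See Appendix B.

We return to (1). Fix a segment $i$ and let $l=\varphi(k_i)$.

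**Assumption 4.1.** There are $\gamma\in\mathbb N$ and $\mu,M>0$ such that the following hold on this segment.

1. Every matrix $U$ formed by $\gamma$ consecutive columns $(u(j),\dots,u(j-n-p))^T$ satisfies $UU^T\succeq\mu^2I_{n+p+1}$.
2. Every matrix formed by $\gamma+n$ consecutive regressors has norm at most $M$.

Let $S_l(f,g)=Q_lf+P_lg$ be the Sylvester map, and let $\sigma_l$ be its least nonzero singular value. With $\|Q_l\|_1$ denoting the sum of the absolute coefficients, put

$$\kappa_l=\frac{M\|Q_l\|_1}{\mu\sigma_l}.$$

The parameters with transfer function $P_l/Q_l$ form the set $\theta^{(l)}+\ker S_l$, where $\theta^{(l)}=(P_l,1-Q_l)$. By coprimeness, $\ker S_l$ consists of the pairs $(-P_lh,Q_lh)$ with $h(0)=0$ and $\deg h\le p-n$.

Let $s=k_i+p$ and $t=k_{i+1}-1$. By (2), the interval $[s,t]$ is clean and its regressors lie in $W=(\ker S_l)^\perp$.

Take a window of $\gamma+n$ samples in $[s,t]$, with regressor matrix $\mathcal R$, and take $e\in W$. At the last $\gamma$ samples of the window, (2) gives $Q_l(D)(z^Te)=(S_le)(D)u$. Young's inequality yields

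$$\|Q_l\|_1\|\mathcal R^Te\|\ge\|U^TS_le\|\ge\mu\sigma_l\|e\|.$$

So the regressors in the window span $W$. By Lemma 4.1, their excitation angle within $W$ is at least $1/\kappa_l$. By (4), $\lceil\pi\kappa_l\rceil$ windows supply an angle of at least $\pi$.

Now write $\hat\theta-\theta^{(l)}=e'+e''$, with $e'\in W$ and $e''\in\ker S_l$. Let $\Delta=\|e''(t+1)-e''(s-1)\|$. Minkowski's inequality gives

$$V_{s-1,t+1}(\hat\theta)^2\ge V_{s-1,t+1}(e')^2+\Delta^2.$$

Compare this with the feasible error that is constant on $[s,t]$, at the point dividing the line segment from $e''(s-1)$ to $e''(t+1)$ in the ratio $\|e'(s-1)\|:\|e'(t+1)\|$. Its squared length is $(\|e'(s-1)\|+\|e'(t+1)\|)^2+\Delta^2$. Hence $e'$ satisfies (6). Lemma 3.2, applied in $W$, gives the next result.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 4.1 hold and that

$$\delta_i\ge p+\lceil\pi\kappa_l\rceil(\gamma+n).$$

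Then, for every solution of (3), $\hat\theta(k)$ has transfer function $P_l/Q_l$ whenever

$$k_i+p+\gamma+n\le k\le k_{i+1}-\gamma-n.$$

At these times $\hat\theta(k)$ determines the active discrete state up to similarity. The switching outside this segment may be arbitrary.

### 4.2 Insufficiency of rank conditions

Let $n\le p\le2n-1$. Suppose that $u(k)\ne0$ for all $k$, and that $A_l$ and $A_{l'}$ are invertible with no common eigenvalue. Change the unit of the output, so that $y$ becomes $\varepsilon y$. The sequence $(\varepsilon y(k)/u(k),0,\dots,0)^T$ is then feasible, with cost at most $2\varepsilon N\max_k|y(k)/u(k)|$.

If $(f,g)$ has transfer function $\varepsilon P_l/Q_l$, then $Q_l$ divides $1-g$. This confines $g$ to an affine space that does not depend on $\varepsilon$. The spaces for $l$ and $l'$ are disjoint, because $1-g$ is nonzero and has degree below $2n$. They are therefore a positive distance apart, and any sequence visiting both costs at least that distance.

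**Proposition 4.1.** For every such record and all sufficiently small $\varepsilon>0$, no solution of (3) takes both a value representing discrete state $l$ and a value representing discrete state $l'$.

Rank, coprimeness and dwell-time hypotheses, including those of [5, Theorem 6.1], are unchanged by this rescaling. So they cannot by themselves guarantee recovery.

For a persistently exciting $\pm1$ input and a bounded output, the failure persists while $N\le c/\varepsilon$ for a constant $c>0$. At the same time $\kappa_l=O(1/\varepsilon)$. Thus the linear dependence on $\kappa_l$ in Theorem 4.1 has the right order.

## 5 Critical dwell times

In this section the $z(k)$ are independent standard Gaussian vectors in $\mathbb R^m$. We let $m\to\infty$ with $T=\lfloor\alpha m\rfloor$, where $\alpha>0$. The anchors $v,w$ are deterministic and make a fixed angle $\psi\in[0,\pi)$.

Define $\beta\in(0,\pi/2)$ and $\omega(\alpha,\psi)$ by

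$$\cos2\beta\;e^{\alpha(1+\cos2\beta)}=\cos\psi,\qquad\omega(\alpha,\psi)=2\beta+\alpha\sin2\beta.\tag{7}$$

The function $c\mapsto ce^{\alpha(1+c)}$ equals $-1$ at $c=-1$ and exceeds $1$ at $c=1$. Its derivative has the sign of $1+\alpha c$. Hence $\beta$ is unique, depends smoothly on $\alpha$, and satisfies $1+\alpha\cos2\beta>0$.

### 5.1 The limiting excitation angle

The first lemma is a deterministic inequality for spherical paths. The second transfers it to random hyperplanes. The third constructs matching tours.

**Lemma 5.1.** Let $\xi_1,\dots,\xi_K$ be orthonormal and orthogonal to the anchors, if there are any. Let $q_1,\dots,q_K$ be unit vectors whose spherical polygon, including the anchors, has length at most $L$. Put $E=\sum_j(\xi_j^Tq_j)^2$.

(a) With no anchor, $E\le1+L$.

(b) With one anchor and $L\ge\pi/2$, $E\le3/2+L-\pi/2$.

(c) With two anchors and $L=\omega(\alpha',\psi)$, where $\alpha'>0$, $E\le\alpha'$.

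*Proof.* See Appendix C.

**Lemma 5.2.** Fix zero, one or two anchors. Suppose that $E\le\alpha'<\alpha$ for all configurations in Lemma 5.1 of length at most $L$. Then for each $L'<L$ there are $c,C>0$ such that the corresponding excitation angle of $[1,T]$ exceeds $L'$ with probability at least $1-Ce^{-cm}$.

*Proof.* See Appendix D.

**Lemma 5.3.** For each $\varepsilon>0$, with probability tending to one,
$$\Omega(1,T)\le(\alpha-1)_++\varepsilon,\qquad\Omega(1,T\,|\,v,w)\le\omega(\alpha,\psi)+\varepsilon.$$

*Proof.* See Appendix E.

Letting $\alpha'\uparrow\alpha$ and $L'\uparrow L$, and combining the three lemmas, gives the limit.

**Theorem 5.1.** In probability,

$$\Omega(1,T)\to(\alpha-1)_+,\qquad\Omega(1,T\,|\,v,w)\to\omega(\alpha,\psi).$$

The probability of any fixed downward deviation is exponentially small in $m$.

### 5.2 The phase transition

With $c=\cos2\beta$, differentiating (7) gives $(1+\alpha c)\,\partial c/\partial\alpha=-c(1+c)$. It follows that

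$$\partial\omega/\partial\alpha=\cot\beta>0.$$

As $\alpha$ runs from $0$ to $\infty$, $\omega$ increases from $\psi$ to $\infty$. So $\omega=\pi$ at a unique value $\alpha_*(\psi)$. Putting $\eta=\pi-2\beta$ in (7) gives

$$\alpha_*(\psi)=\frac{\eta}{\sin\eta},\qquad\text{where}\quad-\cos\eta\;e^{\eta\tan(\eta/2)}=\cos\psi.\tag{8}$$

The left side of the last equation increases on $(0,\pi)$, because its derivative has the sign of $\sin\eta-\eta\cos\eta$. Thus $\alpha_*$ is decreasing, and it extends continuously to $\alpha_*(\pi)=1$.

The estimates are uniform in $\psi$. Indeed, the law of the anchored angle depends on the anchors only through $\psi$. The angle is nondecreasing in $T$ and is 1-Lipschitz in each anchor. For $\alpha\ge1$, the inequality $1+\alpha c>0$ gives $\cot^2\beta>(\alpha-1)/(\alpha+1)$. Therefore $\omega(\alpha_*(\psi)+\varepsilon/2,\psi)-\pi$ has a positive lower bound that does not depend on $\psi$.

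Consequently, Theorem 5.1 at finitely many angles gives the lower estimate on all of $[0,\pi]$. Compactness gives the upper estimate on $[0,\pi-\varepsilon]$. The end segments are covered by Lemmas 5.1(b) and 5.2, and the nonvanishing condition in Theorem 3.2 holds almost surely. A union bound now gives the main result.

**Theorem 5.2.** Fix $0<\varepsilon<1$. There are $c,C>0$, depending only on $\varepsilon$, for which the following hold. In (a) and (b), the parameters and switches of Section 3.2 are deterministic, and $\psi_i=\angle(v_i,w_i)$.

(a) Suppose that $\delta_i\ge(\alpha_*(\psi_i)+\varepsilon)m$ on every interior segment, and that $\delta_0,\delta_I\ge(3/2+\varepsilon)m$. Then the true sequence is the unique solution of (3) with probability at least $1-C(I+1)e^{-cm}$.

(b) Suppose that some interior segment has $\psi_i\le\pi-\varepsilon$ and $\delta_i\le(\alpha_*(\psi_i)-\varepsilon)m$. Then the probability that the true sequence solves (3) tends to zero.

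(c) With probability at least $1-Ce^{-cm}$, a given clean interval with at least $(1+\pi+\varepsilon)m$ samples is recovered on its core, simultaneously for all surrounding data. With at most $(1+\pi-\varepsilon)m$ samples, the probability of this event tends to zero.

In particular, a minimum dwell time of $1.73\,m$ suffices for any fixed parameter sequence. This holds whatever the jump sizes, and even for a number of switches growing exponentially in $m$ at a small enough rate. The constant $\alpha_*(0)\approx1.728$ is necessary for a system that alternates between two submodels. For comparison, $m$ samples are needed to determine the parameter of a segment from its own data even when the switches are known.

**Remark 5.1.** The choice of norm matters. Suppose that the $\ell_1$ norm is used in (3), and that two successive jumps have nonzero entries and different sign patterns. Optimality of $\theta^*$ then requires a sequence of subgradients in $[-1,1]^m$, with increments along the $z(k)$, that moves from one vertex of the cube to another. To leave a vertex, some $z(k)$ must have the sign pattern of that vertex or its opposite. Recovery therefore has probability at most $\delta_i2^{1-m}$, and exponential dwell times are needed.

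## 6 Numerical example

Take a switched two-tap filter, with $z(k)=(u(k),u(k-1))^T$. Let $u(k)=\cos(\pi k/J)$ for an integer $J\ge2$. In the plane, $\Omega$ is the sum of the acute angles between successive regressor lines. Here

$$z^T(k)z(k-1)=2\cos(\pi/J)\,u(k-1)^2\ge0.$$

Also, $z(k)$ is an invertible linear image of a uniformly rotating vector. It turns monotonically and completes a half-turn in exactly $J$ steps. Thus $\Omega(s,t)\ge\pi$ if and only if $t-s\ge J$. For $J=50$, two consecutive samples determine the parameter, but Theorem 3.1 shows that 51 samples are necessary and sufficient for recovery against all surrounding data.

For Gaussian regressors, (8) gives the following critical ratios of dwell time to dimension.

| $\psi$ | $0$ | $\pi/3$ | $\pi/2$ | $2\pi/3$ | $\to\pi$ |
|---|---|---|---|---|---|
| $\alpha_*(\psi)$ | $1.728$ | $1.66$ | $\pi/2$ | $1.44$ | $1$ |

## 7 Conclusions

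Exactness of sum-of-norms segmentation is decided, segment by segment, by comparing an excitation angle with $\pi$. Because the criterion is local, it is unaffected by the unidentifiable transition parameters of a deadbeat observer. It gives a recovery theorem for state-space SLSs and a closed-form phase transition for Gaussian regressors. Exact constants for lagged regressors, and the effect of iterative reweighting on the threshold, remain open.

## Appendix A

*Proof of Lemma 3.1.* Let $\omega_j$ be the partial sums of the angles, and let $\zeta_j=r_je^{\mathrm i\omega_j}$. The planar polygon $\zeta_0,\dots,\zeta_J$ has length $\Lambda$. If $\omega>\pi$, multiply all the angles by $\pi/\omega$; this lengthens no edge. The triangle inequality now gives (a).

If $0<\omega<\pi$, the chord from $\zeta_0$ to $\zeta_J$ crosses the rays of argument $\omega_j$ in order. The crossing points give the radii in (b). If $\omega=0$, take monotone radii.

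In (c), the rescaled polygon joins $r_0$ to $-r_J$ and has length at most $r_0+r_J$. So it lies on the real axis. No vertex is zero, so exactly one of the angles is nonzero. That angle equals $\omega\ge\pi$, and hence equals $\pi$. ∎

*Proof of Lemma 3.2.* Let $k$ be the first index for which $\mathcal R(s,k)$ has rank $m$. If $\mathcal R(k,t)$ had smaller rank, some tour taking only two values would have length at most $\pi/2$. So $k$ belongs to the core.

Inequality (6) implies $V_{s,t}(e)\le\|e(s)\|+\|e(t)\|$. If $e$ had no zero on $[s,t]$, Lemma 3.1(c) would give a line common to all the $H_k$, and so $\Omega(s,t)=0$. Hence $e(k^\circ)=0$ for some $k^\circ\in[s,t]$.

It follows that $V_{s,k^\circ}(e)=\|e(s)\|$, so $e$ moves monotonically along a ray to the origin. If $e(k)\ne0$ for some $s\le k<k^\circ$, then $e(k)\in H_s\cap\dots\cap H_k$, and $k$ is outside the core. The case $k>k^\circ$ is symmetric. ∎

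## Appendix B

*Proof of Lemma 4.1.* Since $z^T(k)q(k)=0$, we have

$$z^T(k)q(s)=-\sum_{j=s+1}^kz^T(k)(q(j)-q(j-1)).$$

Thus $-\mathcal R^T(s,t)q(s)$ is the sum over $j$ of the vectors $\mathcal R^T(s,t)(q(j)-q(j-1))$, each with its entries before time $j$ set to zero. Take norms, and bound each chord by its arc. ∎

## Appendix C

*Proof of Lemma 5.1.* Parametrize the spherical polygon by arc length as $q(\tau)$, $0\le\tau\le L$. If it is shorter than $L$, insert an excursion that retraces itself. Let $q(\tau_j)=q_j$, with $\tau_1\le\dots\le\tau_K$. Write $q=a+b$, where $b$ is the projection on the span of the $\xi_j$. Then $\|a\|^2+\|b\|^2=1$, and $\|a'\|^2+\|b'\|^2=1$ except at finitely many points.

Consider $\frac12\sum_j\operatorname{sign}(\tau-\tau_j)(\xi_j^Tq(\tau))^2$. This function passes from $-\frac12\|b(0)\|^2$ to $\frac12\|b(L)\|^2$. Its jumps sum to $E$, and between jumps its derivative has modulus at most $\|b\|\|b'\|$. Hence

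$$E\le\tfrac12\|b(0)\|^2+\tfrac12\|b(L)\|^2+\int_0^L\|b\|\|b'\|\,d\tau.\tag{9}$$

This proves (a). For (b), start the path at its anchor. Then $\|b(\tau)\|\le\sin\tau$ for $\tau\le\pi/2$, and (9) gives the claim.

For (c), take $\beta$ from (7) with $\alpha'$ in place of $\alpha$. Now $b(0)=b(L)=0$. We split the integral at $\beta$ and $L-\beta$.

*The end intervals.* Let $h=v^Tq$. The vector $b$ is a fixed orthogonal projection of $q-hv$. The expression $\|x\|\|x'\|-x^Tx'$ is nonnegative and, by Cauchy–Schwarz, superadditive over orthogonal components. Therefore

$$0\le\|b\|\|b'\|-b^Tb'\le\Xi:=\sqrt{(1-h^2)(1-h'^2)}+hh'.$$

For $0<\tau\le\beta$, put $A=h\cos\tau$ and $B=-h'\sin\tau$. Then

$$\Xi\sin\tau\cos\tau=\sqrt{(\cos^2\tau-A^2)(\sin^2\tau-B^2)}-AB\le\frac{1-(A+B)^2}2\le1-A-B.$$

Since $\Xi\ge0$ and $\tan\tau\le\tan\beta$, it follows that

$$\Xi\le\tan\beta\,\frac{1-A-B}{\sin^2\tau}=\tan\beta\,\frac d{d\tau}\,\frac{h-\cos\tau}{\sin\tau}.$$

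The quotient $(h-\cos\tau)/\sin\tau$ tends to zero as $\tau\to0$, because $\cos\tau\le h\le1$. Integrating, and using $h=v^Ta$, we get

$$\int_0^\beta\|b\|\|b'\|\,d\tau\le\frac{v^Ta(\beta)}{\cos\beta}-\frac{\|a(\beta)\|^2}2-\frac12.\tag{10}$$

The same bound holds on $[L-\beta,L]$, with $w$ and $a(L-\beta)$.

*The middle interval.* Let $\kappa=\cot\beta$. Then

$$\|b\|\|b'\|\le\frac{\kappa\|b\|^2+\kappa^{-1}\|b'\|^2}2=\frac1{\sin2\beta}-\frac{\kappa\|a\|^2+\kappa^{-1}\|a'\|^2}2.\tag{11}$$

For functions on $[\beta,L-\beta]$, define the inner product

$$\langle a,\tilde a\rangle=\tfrac12(a^T\tilde a)(\beta)+\tfrac12(a^T\tilde a)(L-\beta)+\tfrac12\int_\beta^{L-\beta}(\kappa a^T\tilde a+\kappa^{-1}a'^T\tilde a')\,d\tau,$$

and set

$$\bar a(\tau)=\frac{e^{-\kappa(\tau-\beta)}v+e^{-\kappa(L-\beta-\tau)}w}{2\cos\beta}.$$

Integration by parts shows that $2\langle a,\bar a\rangle=(v^Ta(\beta)+w^Ta(L-\beta))/\cos\beta$ for every $a$. Since $L-2\beta=\alpha'\sin2\beta$, inequalities (9)–(11) give

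$$E\le\alpha'-1+2\langle a,\bar a\rangle-\langle a,a\rangle\le\alpha'-1+\langle\bar a,\bar a\rangle.$$

Finally, $\kappa(L-2\beta)=\alpha'(1+\cos2\beta)$. So (7) gives

$$\langle\bar a,\bar a\rangle=\frac{1+e^{-\alpha'(1+\cos2\beta)}\cos\psi}{1+\cos2\beta}=1.\qquad∎$$

## Appendix D

*Proof of Lemma 5.2.* We use the following form of Gordon's theorem. Let $Z\in\mathbb R^{\ell\times m}$, $g\in\mathbb R^\ell$ and $h\in\mathbb R^m$ have independent standard Gaussian entries. For every continuous function $F$ on the unit sphere and every real $r$,

$$\Pr\Big\{\min_{\|q\|=1}\big[F(q)+\|Zq\|\big]\le r\Big\}\le2\Pr\Big\{\min_{\|q\|=1}\big[F(q)+(\|g\|-h^Tq)_+\big]\le r\Big\}.\tag{12}$$

This is [18, Theorem II.1(i)] with the maximum taken over the unit ball. The non-strict inequality on the left follows by right-continuity in $r$.

We may assume $L'\ge0$. Choose $\lambda>0$ with $(1+2\lambda)L'\le L$. Then fix $K$ so large that $\epsilon=\alpha/K<1/4$ and

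$$\alpha-2\sqrt\epsilon\,(L/\lambda+2)>\alpha'.$$

Form $K$ consecutive blocks of $\ell=\lfloor T/K\rfloor$ samples. Let $Z_j$ have the regressors of block $j$ as its rows. Write $\operatorname{len}(q)$ for the length of the spherical polygon through $q_1,\dots,q_K$ and the anchors, and set

$$\Phi=\min_{\|q_j\|=1}\Big[\operatorname{len}(q)+\frac\lambda{\sqrt m}\sum_j\|Z_jq_j\|\Big].$$

Except with exponentially small probability, $\|Z_j\|\le2\sqrt m$ for all $j$. On that event, suppose that a tour of length at most $L'$ exists, and sample it at the start of each block. Lemma 4.1 gives $\Phi\le(1+2\lambda)L'\le L$.

Apply (12) to one block at a time, conditioning on the other random variables and minimizing over the other $q_i$. This gives $\Pr(\Phi\le L)\le2^K\Pr(\Phi'\le L)$, where

$$\Phi'=\min_{\|q_j\|=1}\Big[\operatorname{len}(q)+\lambda\sum_jr_j\Big],\qquad r_j=\frac{(\|g_j\|-h_j^Tq_j)_+}{\sqrt m}.$$

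Orthonormalize $h_1,\dots,h_K$ against the anchors and each other, to obtain $\xi_1,\dots,\xi_K$. Since $K$ is fixed, Gaussian tail bounds show that, except with exponentially small probability,

$$\|g_j\|/\sqrt m\ge\sqrt\epsilon-1/K,\qquad\|h_j/\sqrt m-\xi_j\|\le1/K\qquad\text{for all }j.$$

Suppose that these inequalities hold and that $\Phi'\le L$. A minimizer then has $\operatorname{len}(q)\le L$, $\sum_jr_j\le L/\lambda$ and $\xi_j^Tq_j\ge\sqrt\epsilon-r_j-2/K$. Using $x^2\ge2\sqrt\epsilon\,x-\epsilon$, we obtain

$$E\ge\alpha-2\sqrt\epsilon\,(L/\lambda+2)>\alpha'.$$

This contradicts the hypothesis. Hence $\Pr(\Phi'\le L)$ is exponentially small. ∎

## Appendix E

*Proof of Lemma 5.3.* Fix a large $K$ and put $\epsilon=\alpha/K<1$. Cover $[1,T]$ by $K$ consecutive blocks of $\lceil T/K\rceil$ samples, adding samples if necessary. Let $\Pi_j$ be the orthogonal projection on the kernel of the $j$th block matrix $Z_j$. We construct tours that are constant on each block.

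*Step 1: orthogonality.* Put $Y_j=\Pi_j/(1-\epsilon)-I_m$ and $\epsilon'=\epsilon/(1-\epsilon)$. The normalized traces of $Y_j$ and $Y_j^2$ tend to $0$ and $\epsilon'$.

The $\Pi_j$ are independent and uniformly distributed projections, so they are asymptotically free [8]. This means the following. Take a product of polynomials in individual $\Pi_j$, with adjacent indices distinct and with the normalized trace of each factor tending to zero. Then the normalized trace of the product tends to zero in probability.

Call $X=Y_{j_1}\cdots Y_{j_r}$ a *word* if adjacent indices differ; the empty word is $I_m$. By induction on length, the normalized trace of $X^T\tilde X$ tends to $(\epsilon')^r$ when the words $X$ and $\tilde X$ have the same indices, and to zero otherwise.

The matrix $X^T\tilde X$ is bounded, and its law is invariant under orthogonal conjugation. Hence, for fixed linear combinations $a,\tilde a$ of $v$ and $w$,

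$$(Xa)^T(\tilde X\tilde a)\to\mathbf 1_{\{X=\tilde X\}}(\epsilon')^r\,a^T\tilde a\quad\text{in probability}.\tag{13}$$

*Step 2: realizing a Gram matrix.* Let $G\in\mathbb R^{K\times K}$ have unit diagonal. Let $a_1,\dots,a_K$ be fixed nonzero combinations of $v$ and $w$. Suppose that the matrix

$$\Gamma_{jj'}=a_j^Ta_{j'}+\epsilon\sum_iG_{ji}G_{j'i}$$

has unit diagonal. We claim that, with probability tending to one, there are $e_j\in\ker Z_j$ satisfying, to any prescribed accuracy,

$$e_j^Te_{j'}\approx\Gamma_{jj'},\qquad v^Te_j\approx v^Ta_j,\qquad w^Te_j\approx w^Ta_j.$$

Define

$$x_j^{(1)}=Y_ja_j,\qquad x_j^{(r+1)}=Y_j\sum_{i\ne j}G_{ji}x_i^{(r)}.$$

The vector $x_j^{(r)}$ involves only words of length $r$ that begin with $j$. By (13), these vectors are asymptotically orthogonal to each other and to $v,w$. Their squared norms tend to numbers $\nu_j^{(r)}$ given by

$$\nu_j^{(1)}=\epsilon'\|a_j\|^2,\qquad\nu^{(r+1)}=B\nu^{(r)},\qquad B_{ji}=\epsilon'G_{ji}^2\mathbf 1_{\{i\ne j\}}.$$

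The condition $\Gamma_{jj}=1$ says that $\epsilon\mathbf 1=\nu^{(1)}+B(\epsilon\mathbf 1)$. Since $\nu^{(1)}>0$, every row sum of $B$ is less than one. Hence $\sum_{r\ge1}\nu^{(r)}=\epsilon\mathbf 1$.

Put $x_j=\sum_{r\le R}x_j^{(r)}$ and

$$e_j=(I_m+Y_j)\Big(a_j+\sum_{i\ne j}G_{ji}x_i\Big)=a_j+\sum_iG_{ji}x_i+x_j^{(R+1)}.$$

Since $I_m+Y_j$ is a multiple of $\Pi_j$, we have $e_j\in\ker Z_j$. Taking $R$ large and then letting $m\to\infty$ proves the claim.

After normalization, the $e_j$ form a tour. It remains to choose $G$ and the $a_j$, and to compute the length from $\Gamma$.

*Step 3: two anchors.* For $0<\rho<1$, take

$$G_{ji}=\rho^{|j-i|},\qquad a_j=\lambda(\rho^jv+\rho^{K+1-j}w),\qquad\lambda=\sqrt{\epsilon/(1-\rho^2)}.$$

The $a_j$ are nonzero because $\psi<\pi$. Summing geometric series gives

$$\Gamma_{jj}=\lambda^2(1+\rho^2+2\rho^{K+1}\cos\psi),\qquad\Gamma_{jj}-\Gamma_{j,j+1}=\lambda^2(1-\rho)^2(1-\rho^K\cos\psi).$$

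Write $\rho=e^{-\epsilon\zeta}$. As $K\to\infty$, $\Gamma_{jj}\to(1+e^{-\alpha\zeta}\cos\psi)/\zeta$, locally uniformly in $\zeta>0$. By (7), the equation $\zeta=1+e^{-\alpha\zeta}\cos\psi$ has the root $1+\cos2\beta$. This root is simple because $1+\alpha\cos2\beta>0$. So for large $K$ we can choose $\zeta_K\to1+\cos2\beta$ with $\Gamma_{jj}=1$.

With this choice,

$$2(1-\Gamma_{j,j+1})=(1+o(1))\,\epsilon^2\sin^22\beta,\qquad v^Ta_1=w^Ta_K\to\cos\beta.$$

The anchored length therefore tends to $2\beta+\alpha\sin2\beta=\omega(\alpha,\psi)$.

*Step 4: no anchors.* By monotonicity in $T$, it suffices to treat $\alpha>1$. Take auxiliary unit vectors $v\perp w$. Let $J=\lfloor1/(2\epsilon)\rfloor$, and let $t_j$ be the point of $[J,K+1-J]$ nearest to $j$. Set

$$\rho^2=\frac{1-\epsilon}{1+\epsilon},\qquad\lambda^2=\frac{1+\epsilon}2-\epsilon J>0,$$

$$G_{ji}=\rho^{|t_j-t_i|},\qquad a_j=\lambda(\rho^{t_j-J}v+\rho^{K+1-J-t_j}w).$$

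Since $\lambda^2+\epsilon J=\epsilon/(1-\rho^2)$, we have

$$\Gamma_{jj'}=\epsilon\sum_{i\in\mathbb Z}\rho^{|t_j-i|+|t_{j'}-i|}.$$

This equals $1$ when $t_j=t_{j'}$, and $\sqrt{1-\epsilon^2}$ when $|t_j-t_{j'}|=1$. The length is therefore $(K+1-2J)\arcsin\epsilon$, which tends to $\alpha-1$ as $K\to\infty$. ∎
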